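# Learning Gaussian HMMs with Nearly Optimal Robustness Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for learning a hidden Markov model with a constant number of states and $d$-dimensional Gaussian emissions, given trajectories of length $T$ of which an $\epsilon$-fraction have been replaced by an adversary. The error is $\widetilde O(\epsilon)$ in total variation distance between the laws of entire trajectories, with no dependence on $d$ or $T$. We need a constant lower bound on the transition probabilities, but no rank or separation condition. We also show that statistical query algorithms cannot do without this lower bound. The case $T=1$ is the problem of learning Gaussian mixtures with nearly optimal robustness, solved by Liu and Moitra. For general $T$ the target is a mixture of exponentially many Gaussians, and our approach is to prove a form of their *strong observability* that holds across time.

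## 1 Introduction

### 1.1 Background

A Gaussian hidden Markov model (HMM) is a Gaussian mixture model whose labels evolve as a Markov chain. It is a standard model for speech, neural recordings and regime switching in economics. Provable algorithms for HMMs are mostly spectral [MR05, HKZ12, AHK12]. They require certain matrices to be far from singular, and they are designed for clean data.

For independent samples, robustness is much better understood. Building on work on a single Gaussian [DKK+16], there are now polynomial-time algorithms that learn a mixture of $k$ Gaussians from $\epsilon$-corrupted samples to error $\epsilon^{\Omega_k(1)}$ [LM21, BDJ+22]. Liu and Moitra [LM22] reached the nearly optimal error $\widetilde O(\epsilon)$ for well-conditioned components with weights bounded below. All of these algorithms need the number of components to be constant. A trajectory of a $k$-state Gaussian HMM, however, is a sample from a mixture of $k^T$ Gaussians in $\mathbb R^{dT}$. This leads to our main question.

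> *If an $\epsilon$-fraction of the trajectories are corrupted, can we efficiently learn the law of a trajectory to within $\widetilde O(\epsilon)$ in total variation distance, however large $d$ and $T$ are?*

A short window of a trajectory is a mixture of a constant number of Gaussians, so one could try to apply [LM22] to windows. But errors accumulate over time. Even for $k=1$, an error of $\epsilon$ per step becomes a constant error once $T\approx\epsilon^{-2}$. We need accuracy $\epsilon/\sqrt T$ per step, which can be far smaller than the fraction of corrupted data.

### 1.2 Observability in Time

Liu and Moitra call a family of distributions *strongly observable* if distances within the family can be read off, with almost no loss, from a fixed collection of test functions. For HMMs the natural tests are functions of a few consecutive observations. Write $P_t$ for the law of $t$ consecutive observations and $d_H$ for the Hellinger distance.

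**Theorem 1.1** (Informal, see Theorem 4.1). *Let $P,Q$ be stationary $k$-state HMMs with arbitrary emission distributions and all transition probabilities at least $\gamma$. For all $T\ge 2k-1$, up to factors depending only on $k$ and $\gamma$,*
$$d_H(P_T,Q_T)\asymp\min\big\{1,\ \sqrt T\,d_H(P_{2k-1},Q_{2k-1})\big\}.$$

In other words, a trajectory is as informative as $T$ independent windows, however degenerate the two models are.

#### 1.2.1 Comparison to Identifiability

It is classical that finite windows determine an HMM [BK57], and that length $2k-1$ suffices [Paz71]. The usual way to make this quantitative is to pass through the parameters, but this loses too much. There are Gaussian mixtures at distance $\delta$ whose components are $\delta^{O(1/k)}$ apart [MV10]. So even when the states are independent, corrupted trajectories determine the emissions only to accuracy $(\epsilon/T)^{O(1/k)}$. We have to get the law of a trajectory right while the parameters are wrong by much more than $1/\sqrt T$.

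### 1.3 Our Results and Techniques

**Theorem 1.2** (Informal, see Theorem 7.1). *Fix $k$ and $\gamma>0$. Let $P$ be a stationary $k$-state HMM whose transition probabilities are at least $\gamma$ and whose emissions are Gaussians in $\mathbb R^d$ with polynomially bounded variances and inverse variances. Given $\mathrm{poly}(dT/\epsilon)$ trajectories of length $T$, an $\epsilon$-fraction of them corrupted, we can compute in polynomial time a $k$-state HMM $Q$ with*
$$d_{TV}(P_T,Q_T)\le\epsilon\log^{O_{k,\gamma}(1)}(1/\epsilon).$$

Error $\Omega(\epsilon)$ is unavoidable even for $k=1$. Setting $T=1$ recovers the guarantee of [LM22], with polynomial rather than polylogarithmic bounds on the variances. As in that work, the hypothesis is improper: each emission of $Q$ is a Gaussian multiplied by a low-degree polynomial, which we clip. The theorem also covers emissions that are themselves Gaussian mixtures with weights bounded below, since we can split each state into one state per component.

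The same algorithm handles a *single* long trajectory in which an $\epsilon$-fraction of the time steps are corrupted. It outputs an HMM that can be coupled with the true one so that they disagree at an $\widetilde O(\epsilon)$-fraction of time steps (Corollary 7.2).

For mixtures, a lower bound on the weights is not needed to get dimension-independent error [BDJ+22]. For trajectories, it turns out that some such assumption is needed.

**Theorem 1.3** (Informal, see Theorem 8.1). *If $\gamma$ tends to zero with $d$, however slowly, then no statistical query algorithm of polynomial complexity achieves error $1/3$ for any fixed $\epsilon>0$. This holds even for two states and identity covariances.*

Our algorithm averages Hermite features of windows along each trajectory. These averages fluctuate at scale $1/\sqrt T$, so robust mean estimation recovers their mean to within $\widetilde O(\epsilon)/\sqrt T$, provided that we know their covariance. We take the covariance from our current hypothesis. Theorem 1.1 shows that a better mean gives a better covariance, with no loss in $T$, and so we can iterate.

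### 1.4 Other Related Work

The closest precursor of Theorem 1.1 that we know of is due to Abraham, Gassiat and Naulet [AGN23]. They bound the relative entropy of trajectories by that of windows for two states and a fixed finite alphabet, when the emission probabilities are bounded below and the states are close to independent. Kontorovich, Nadler and Weiss [KNW13] learn parametric HMMs from clean data by first fitting the marginal mixture. Pham et al. [PLRH26] study statistical rates for recovering the latent structure. Our corruption model is a dependent version of learning from untrusted batches [QV18, CLM20], where the scale $\epsilon/\sqrt T$ also appears.

## 2 Technical Overview

### 2.1 Problem Setup

**Definition 2.1.** A $k$-state HMM $P$ consists of an initial distribution $\pi$, a transition matrix $A$ and emission densities $f_1,\dots,f_k$ on a space $\mathcal X$. Its first $t$ observations have density
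$$P_t=\sum_{s\in[k]^t}\pi_{s_1}A_{s_1s_2}\cdots A_{s_{t-1}s_t}\,f_{s_1}\otimes\cdots\otimes f_{s_t}.$$
We call $P$ *$\gamma$-positive* if all entries of $A$ are at least $\gamma$ and $\pi$ is stationary. The entries of $\pi$ are then at least $\gamma$ as well.

**Definition 2.2.** An *$\epsilon$-corrupted sample* from a distribution is obtained by drawing $n$ independent points and letting an adversary, who sees them all, replace any $\epsilon n$ of them. For us, a point is usually a whole trajectory.

Unless stated otherwise, $C$, $c$ and the degrees of polynomial bounds depend only on $k$, $\gamma$ and other parameters that are declared constant. Their values may change from line to line. We assume $\epsilon$ is sufficiently small, and $\widetilde O(\epsilon)$ means $\epsilon\log^C(1/\epsilon)$. Running times count operations on real numbers.

We assume that the true Gaussian emissions have variance between $\mathrm{poly}(\epsilon/d)$ and $\mathrm{poly}(d/\epsilon)$ in every direction. This assumption is inherited from Theorem 3.1 and is used nowhere else.

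### 2.2 Proof Overview

The proof has four parts.

1. **Windows to trajectories (Section 4).** We cut both chains at common random restart times. The laws of the resulting blocks are polynomials in the laws of the windows. Differences between blocks grow slowly with the block length, while long blocks are exponentially rare.
2. **Features to windows (Section 5).** Given rough estimates of the emissions, we construct light-tailed features whose mean controls the Hellinger distance between windows.
3. **Learning from rough estimates (Section 6).** We alternate between estimating the mean of the features and fitting an HMM to it. The fitting problem is nonconvex, but it becomes convex after we guess a constant number of scalars.
4. **Obtaining rough estimates (Section 7).** Part 3 needs accuracy $(\epsilon/T)^{\Omega(1)}$, whereas known algorithms give $\epsilon^{\Omega(1)}$. We first learn from short prefixes, and then use the resulting hypothesis to simulate cleaner data.

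## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For a weight $w\ge0$ we write $\|f\|_w=(\int f^2/w)^{1/2}$. Let $d_H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$. Its square is jointly convex, is subadditive over products, and does not increase under marginalization. We also have
$$\tfrac12d_H^2\le d_{TV}\le d_H,\qquad d_H^2\le\int\frac{(p-q)^2}{p+q}\le2d_H^2,$$
and, by Cauchy–Schwarz,
$$|\mathbb E_pF-\mathbb E_qF|\le d_H(p,q)\,\big(2\mathbb E_pF^2+2\mathbb E_qF^2\big)^{1/2}.\tag{1}$$
Under a Gaussian, a polynomial $p$ of degree $N$ satisfies $\|p\|_{L^q}\le(q-1)^{N/2}\|p\|_{L^2}$ for $q\ge2$ (hypercontractivity). It also satisfies $\Pr[|p|\le t\|p\|_{L^2}]\le O(Nt^{1/N})$ [CW01].

We will use three known results as black boxes.

**Theorem 3.1** ([LM22, Section 9.1]). *For constants $k,\gamma$ there is $g\in(0,1)$ such that the following holds for $\lambda<g$. Suppose we are given a $\lambda$-corrupted sample of size at least $\mathrm{poly}(d/\lambda)$ from a mixture of Gaussians $f_1,\dots,f_k$, with weights at least $\gamma$ and variances between $\mathrm{poly}(\lambda/d)$ and $\mathrm{poly}(d/\lambda)$. Then in polynomial time we can list $\mathrm{poly}(1/\lambda)$ tuples of Gaussians $(G_1,\dots,G_k)$ so that, with probability $0.999$, one of them has $d_{TV}(f_j,G_j)\le\lambda^g$ for all $j$.*

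A finite multiset $S$ is *$(\epsilon,\sigma)$-stable around $y^*$* if the following holds for every unit vector $u$ and every $S'\subseteq S$ with $|S'|\ge(1-\epsilon)|S|$. The average of $\langle u,y-y^*\rangle$ over $y\in S'$ is at most $\sigma$ in absolute value, and the average of its square is within $\sigma^2/\epsilon$ of $1$.

**Theorem 3.2** ([DK19, Theorem 2.7]). *Let $\sigma\ge\epsilon$. Given an $\epsilon$-corruption of a multiset that is $(3\epsilon,\sigma)$-stable around $y^*$, we can compute in polynomial time a vector within $O(\sigma)$ of $y^*$.*

**Lemma 3.3** ([AB99, Theorem 8.14] and the VC inequality). *Consider a family of sets indexed by $r$ real parameters, for which membership can be decided with $r$ arithmetic operations, comparisons and exponentiations. Given at least $\mathrm{poly}(r/\alpha)$ independent samples, with probability $1-\alpha$ every set in the family has empirical frequency within $\alpha$ of its probability.*

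Finally, we need a standard moment bound, which is proved in Appendix A.

**Claim 3.4.** *Let $P$ be $\gamma$-positive, let $L\le T$ be a constant, and let $S=\sum_{t=1}^{T-L+1}\psi(x_t,\dots,x_{t+L-1})$. For all $q\ge2$,*
$$\|S-\mathbb ES\|_{L^q(P_T)}\le Cq\sqrt T\,\|\psi\|_{L^q(P_L)}.$$

## 4 Strong Observability: Windows to Trajectories

In this section the emissions are arbitrary. Let $\bar d(P_T,Q_T)$ be the smallest expected fraction of positions at which two trajectories differ, over all couplings of $P_T$ and $Q_T$. Our goal is the following theorem.

**Theorem 4.1.** *Let $P,Q$ be $\gamma$-positive $k$-state HMMs on the same space. Let $L=2k-1$ and $\delta=d_H(P_L,Q_L)$. Then*

*(a) $c\min\{1,\sqrt T\delta\}\le d_H(P_T,Q_T)\le C\sqrt T\,\delta$ for all $T\ge L$;*

*(b) $\bar d(P_T,Q_T)\le C\,d_{TV}(P_L,Q_L)$ for all $T$.*

### 4.1 Extrapolating from Short Products

We will need to work in two different norms, so we use a common framework. Let $E_t$ be a normed space of functions on $\mathcal X^t$, with $E_0=\mathbb R$. Assume that for some $K\ge1$:

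- **(N1)** $\|f\otimes g\|\le\|f\|\|g\|$ for $f\in E_s$ and $g\in E_t$.
- **(N2)** $\|\sum_l\varphi(g_l)f_l\|\le K\|\sum_lf_l\otimes g_l\|$ for $f_l\in E_1$, $g_l\in E_t$ and any functional $\varphi$ on $E_t$ of norm at most $1$.

By Fubini's theorem, the $L^1$ norms qualify with $K=1$. The norms $\sqrt K\,\|\cdot\|_{R_t}$ also qualify, whenever the weights satisfy
$$K^{-1}R_s\otimes R_t\le R_{s+t}\le K\,R_s\otimes R_t.\tag{2}$$

Let $M$ be an $m\times m$ matrix with entries in $E_1$. We write $M^t$ for $M(x_1)\cdots M(x_t)$, which has entries in $E_t$. We measure such matrices by $\|M\|=\max_i\sum_j\|M_{ij}\|$, which is submultiplicative by (N1).

The next claim is a version of the uniform bound on products of scalar matrices that was conjectured in [EW25] and proved in [CS26, Theorem 2.1]. We include a proof because we need it for matrices of functions.

**Claim 4.2.** *Suppose that $\|M^t\|\le K$ for all $t$, and that $\|M_{ij}\|\le b\,s_i/s_j$ for some $b\ge1$ and $s_1,\dots,s_m>0$. Then for all $T\ge1$,*
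$$\|(M^T)_{ij}\|\le4K(4mKbT)^{m-1}s_i/s_j.$$

*Proof.* We will twice use the following fact. If $\|U^t\|\le K'$ for $t\le T$ and $\|E\|\le1/(2K'T)$, then $\|(U+E)^t\|\le2K'$ for $t\le T$. This follows by induction from $(U+E)^t=U^t+\sum_{a<t}U^aE(U+E)^{t-1-a}$.

Order the indices so that $s_1\ge\dots\ge s_m$, and let $B=4mKbT$. Split $[m]$ into blocks by cutting wherever $s_i/s_{i+1}>B$. Choose $r_i>0$ with $r_i/r_{i+1}=\min\{s_i/s_{i+1},B\}$, and set $w_i=s_i/r_i$. Then $w$ is nonincreasing and is constant on each block.

Write $M=U+E$, where $U$ is the block upper triangular part. If $i$ lies in a later block than $j$, then $s_i/s_j\le r_i/r_j\le1/B$. Hence $\|E\|\le mb/B=1/(4KT)$, and so $\|U^t\|\le2K$ for $t\le T$.

Now conjugate by $W=\mathrm{diag}(w)$. Since $U^t$ is block upper triangular and $w$ is nonincreasing, $\|W^{-1}U^tW\|\le2K$. Each nonzero entry of $W^{-1}EW$ has norm at most $b\,r_i/r_j\le b/B$. Applying the fact again gives $\|W^{-1}M^TW\|\le4K$. Therefore $\|(M^T)_{ij}\|\le4Kw_i/w_j\le4KB^{m-1}s_i/s_j$. ∎

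**Lemma 4.3.** *Suppose that $\|M^t\|\le K$ for all $t$. Then for all $u,v\in\mathbb R^m$ and $T\ge1$,*
$$\|u^\top M^Tv\|\le C_{m,K}\,T^{m-1}\max_{0\le t<m}\|u^\top M^tv\|.$$

*Proof.* For $\lambda\in(0,1/2]$ and $\sigma>0$, define a norm on $\mathbb R^m$ by
$$\|a\|_*=\sum_{t\ge0}\lambda^t\|a^\top M^tv\|+\sigma|a|.$$
By John's theorem, after an orthogonal change of basis there are $s_i>0$ with
$$\Big(\sum_is_i^2a_i^2\Big)^{1/2}\le\|a\|_*\le\Big(m\sum_is_i^2a_i^2\Big)^{1/2}.$$
We replace $K$ by $mK$ to account for the change of basis.

Fix $j$. The functional $a\mapsto s_ja_j$ has dual norm at most $1$. By the Hahn–Banach theorem, there are functionals $\varphi_t$ on $E_t$ and a vector $w$, all of norm at most $1$, such that
$$s_ja_j=\sum_t\lambda^t\varphi_t(a^\top M^tv)+\sigma\langle w,a\rangle\quad\text{for all }a.$$
Substitute the $i$th row of $M(x)$ for $a$ and apply (N2) to each term. This gives
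$$s_j\|M_{ij}\|\le K\sum_t\lambda^t\|(M^{t+1}v)_i\|+\sigma K\le\frac K\lambda\|e_i\|_*\le\frac{K\sqrt m}\lambda s_i.$$
So Claim 4.2 applies with $b=K\sqrt m/\lambda$. We also have $|v_j|\le\|e_j\|_*\le\sqrt m\,s_j$ and $\sum_is_i|u_i|\le\sqrt m\,\|u\|_*$. It follows that for all $t\ge1$,
$$\|u^\top M^tv\|\le C_0(t/\lambda)^{m-1}\|u\|_*,\tag{3}$$
where $C_0$ depends only on $m$ and $K$.

By (3), the terms with $t\ge m$ contribute at most $C_0\lambda\big(\sum_{t\ge m}t^{m-1}\lambda^{t-m}\big)\|u\|_*$ to $\|u\|_*$. Choose $\lambda$, depending only on $m$ and $K$, so that this is at most $\|u\|_*/2$. Then $\|u\|_*\le4\max_{t<m}\|u^\top M^tv\|+2\sigma|u|$. Substitute this into (3) and let $\sigma\to0$. ∎

### 4.2 Restarting the Chain

We use the classical splitting of a Markov chain [Num78]. Let $\theta=\gamma/2$ and write
$$A=\theta\,\mathbf 1\pi^\top+(1-\theta)\widetilde A.$$
The matrix $\widetilde A$ is stochastic, with entries at least $\gamma/2$. Let $\widetilde P$ be the HMM with transition matrix $\widetilde A$ and with the initial distribution and emissions of $P$. Define $\widetilde Q$ from $Q$ in the same way.

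We can generate $P_T$ as follows. Cut $[T]$ between each pair of consecutive positions independently with probability $\theta$, and fill each block of length $\ell$ with an independent sample from $\widetilde P_\ell$. The same cuts can be used for $Q_T$. The expected number of blocks of length $\ell$ is at most $T(1-\theta)^{\ell-1}$. Convexity and subadditivity of $d_H^2$ now give (4) below, and coupling block by block gives (5):
$$d_H^2(P_T,Q_T)\le T\sum_{\ell\ge1}(1-\theta)^{\ell-1}d_H^2(\widetilde P_\ell,\widetilde Q_\ell),\tag{4}$$
$$\bar d(P_T,Q_T)\le\sum_{\ell\ge1}\ell(1-\theta)^{\ell-1}d_{TV}(\widetilde P_\ell,\widetilde Q_\ell).\tag{5}$$

Although the cuts are hidden, the laws of the blocks can be computed from the laws of the windows. Indeed, substituting $\widetilde A=(A-\theta\mathbf 1\pi^\top)/(1-\theta)$ into Definition 2.1 and expanding gives
$$\widetilde P_t=(1-\theta)^{1-t}\sum_{r\ge1}(-\theta)^{r-1}\sum_{\substack{\ell_1+\dots+\ell_r=t\\ \ell_i\ge1}}P_{\ell_1}\otimes\cdots\otimes P_{\ell_r}.\tag{6}$$

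Let $M(x)$ be the $2k\times2k$ block diagonal matrix whose first block is $\mathrm{diag}(f_1(x),\dots,f_k(x))\widetilde A$ and whose second block is the corresponding matrix for $\widetilde Q$. Let $u=(\pi,-\pi')$, where $\pi'$ is the initial distribution of $Q$. Then $\widetilde P_t-\widetilde Q_t=u^\top M^t\mathbf 1$. In the $L^1$ norms we have $\|M^t\|=1$. So Lemma 4.3, together with (6) for $t\le L$, gives
$$d_{TV}(\widetilde P_\ell,\widetilde Q_\ell)\le C\ell^L\,d_{TV}(P_L,Q_L).\tag{7}$$

### 4.3 Main Proof of Theorem 4.1

*Proof of Theorem 4.1.* Part (b) follows from (5) and (7). For the upper bound in (a), we may assume that $\delta$ is smaller than any given constant, since $d_H\le\sqrt2$.

**Making the marginals comparable.** Let $B$ be the set where $P_1>2Q_1$ or $Q_1>2P_1$. Since $d_H(P_1,Q_1)\le\delta$, we have $P_1(B)+Q_1(B)\le C\delta^2$. Every state has probability at least $\gamma$, so every emission of either model gives $B$ mass at most $C\delta^2$.

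Condition all of the emissions on the complement of $B$. This moves $P_t$ and $Q_t$ by at most $C\sqrt t\,\delta$ in Hellinger distance. So we may assume from now on that $1/4\le P_1/Q_1\le4$ and $d_H(P_L,Q_L)\le C\delta$.

In each of the models $P,Q,\widetilde P,\widetilde Q$, the law of an observation given the past is a mixture of the emissions with weights in $[\gamma/2,1]$. Hence all four densities on $\mathcal X^t$ are within a factor $C^t$ of $P_1^{\otimes t}$. In particular $\|P_t-Q_t\|_{P_1^{\otimes t}}\le C\delta$ for $t\le L$. Telescoping each product in (6) then gives
$$\|\widetilde P_t-\widetilde Q_t\|_{\widetilde P_t}\le C\delta\quad\text{for }t\le L.\tag{8}$$

**Bounding long blocks.** Under $\widetilde P$, the law of state $s+1$ given the first $s$ observations has entries in $[\gamma/2,1]$, while $\pi$ has entries in $[\gamma,1]$. So the weights $R_t=\widetilde P_t$ satisfy (2) with $K=2/\gamma$. We work in the corresponding norms.

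Each entry of $M^t$ is nonnegative and is at most $\widetilde P_t/\gamma$ or $\widetilde Q_t/\gamma$. Hence $\|M^t\|\le K_0\|\widetilde Q_t\|_{\widetilde P_t}$, where $K_0$ depends only on $k$ and $\gamma$. By (7),
$$\|\widetilde Q_t\|_{\widetilde P_t}^2=1+\|\widetilde Q_t-\widetilde P_t\|_{\widetilde P_t}^2\le1+C^t\,d_{TV}(\widetilde P_t,\widetilde Q_t)\le1+C^{t+1}t^L\delta.$$
Let $\rho=(1-\theta)^{-1/4}$, and choose a constant $t_0$ with $2K_0\le\rho^{t_0}$. If $\delta$ is small enough, then $\|M^t\|\le2K_0$ for all $t\le t_0$. By submultiplicativity, $\|M^t\|\le2K_0\rho^t$ for all $t$.

We can therefore apply Lemma 4.3 to $M/\rho$. Together with (8), this gives
$$d_H(\widetilde P_\ell,\widetilde Q_\ell)\le\|\widetilde P_\ell-\widetilde Q_\ell\|_{\widetilde P_\ell}\le C\rho^\ell\ell^L\delta.$$
Since $(1-\theta)\rho^2<1$, the sum in (4) is at most $C\delta^2$. This proves the upper bound.

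**The lower bound.** Return to the original models, and let $\psi=(P_L-Q_L)/(P_L+Q_L)$. Then $\int\psi(P_L-Q_L)=\int\psi^2(P_L+Q_L)$, and this quantity lies in $[\delta^2,2\delta^2]$. So the means of the statistic $S$ of Claim 3.4 under $P$ and $Q$ differ by $\Theta(T\delta^2)$, and both variances are at most $CT\delta^2$. Apply (1) to $S$ minus the midpoint of its two means. We get
$$T\delta^2\le C\,d_H(P_T,Q_T)\,(\sqrt T\delta+T\delta^2),$$
which is the desired bound. ∎

## 5 Strong Observability: Hermite Features to Windows

The observability theorem of [LM22] controls an $L^1$ norm, and its constant grows with the separation between the components. To avoid any dependence on $T$, we need an $L^2$ version with a uniform constant. We get one by weighting the Hermite polynomials of each component by the posterior probability of that component.

Let $G_1,\dots,G_k$ be arbitrary nondegenerate Gaussian densities and let $\nu=\sum_jG_j$. Let $\Psi_j$ be the vector of Hermite polynomials of degree at most $N$ that are orthonormal under $G_j$. Define
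$$\Phi=\Big(\frac{G_1}\nu\Psi_1,\dots,\frac{G_k}\nu\Psi_k\Big),\qquad\Lambda f=\int\Phi f.$$
Let $V_D$ be the space of functions $\sum_jp_jG_j$, where the $p_j$ are polynomials of degree at most $D$.

**Theorem 5.1.** *There are $N$ and $C$, depending only on $k$ and $D$, such that $\|f\|_\nu\le C|\Lambda f|$ for all $f\in V_D$.*

Before proving this, we check that the features have light tails.

**Claim 5.2.** *For every unit tensor $u$ and every $q\ge2$, we have $\int|\langle u,\Phi^{\otimes L}\rangle|^q\,\nu^{\otimes L}\le(q-1)^{NLq/2}$. In particular, $|\int\Phi^{\otimes L}f|\le\|f\|_{\nu^{\otimes L}}$ for all $f$.*

*Proof.* For $s\in[k]^L$ let $G_s=G_{s_1}\otimes\dots\otimes G_{s_L}$. We can write $\langle u,\Phi^{\otimes L}\rangle=\sum_sp_sG_s/\nu^{\otimes L}$, where $\deg p_s\le NL$ and $\sum_s\int p_s^2G_s=1$. The weights $G_s/\nu^{\otimes L}$ sum to one, so by Jensen's inequality the integral is at most $\sum_s\int|p_s|^qG_s$. Now apply hypercontractivity. The second statement follows from the case $q=2$ and Cauchy–Schwarz. ∎

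### 5.1 When the Components Overlap

Fix a representation $f=\sum_jp_jG_j$. For $S\subseteq[k]$, let $f_S=\sum_{j\in S}p_jG_j$ and $\nu_S=\sum_{j\in S}G_j$. For a Gaussian $G$, define
$$[f]_{G,N}=\sup\Big\{\int pf:\ \deg p\le N,\ \int p^2G\le1\Big\}.$$

The Hermite moment polynomials $\mathsf H_a(X)$ of $f$ are the homogeneous polynomials defined by $\sum_a\mathsf H_a(X)/a!=\int f(z)e^{z\cdot X-|X|^2/2}dz$. Let $|\mathsf H_a|$ be the norm of the symmetric coefficient tensor. This norm is submultiplicative. Set $\beta_a=|\mathsf H_a|/\sqrt{a!}$, which is the norm of the vector of degree-$a$ Hermite coefficients of $f$. For $G=\mathcal N(0,I)$ we then have $[f]_{G,N}^2=\sum_{a\le N}\beta_a^2$, and $\|f\|_G^2=\sum_a\beta_a^2$ whenever the left side is finite.

**Lemma 5.3** ([LM22, Sections 5.1 and 5.3]). *Let $G=\mathcal N(0,I)$, $G_j=\mathcal N(\mu_j,I+\Sigma_j)$ and $f\in V_D$.*

*(a) Let $\kappa=(D+1)(2^k-1)$. For $a\ge2\kappa$,*
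$$\mathsf H_a=-\sum_{j=0}^{\kappa-1}\sum_{l=0}^{\kappa-j}\frac{(a-\kappa)!}{(a-\kappa-l)!}\,\mathsf H_{a-\kappa+j-l}\,R_{j,l}.$$
*Here $R_{j,l}$ is homogeneous of degree $\kappa-j+l$. It is a combination of $O_{k,D}(1)$ products of the forms $\mu_i^\top X$ and $X^\top\Sigma_iX$, with coefficients of size $O_{k,D}(1)$.*

*(b) Suppose that $|\mu_j|,\|\Sigma_j\|_F\le\alpha$ and $\alpha^{-1}I\preceq I+\Sigma_j\preceq\alpha I$ for all $j$. Suppose that $[k]$ is partitioned so that $|\mu_i-\mu_j|+\|\Sigma_i-\Sigma_j\|_F\ge\theta$ whenever $i,j$ are in different parts. Then for every $N_0$ there is $N=N(k,D,N_0)$ such that each part $S$ satisfies $[f_S]_{G,N_0}\le O_{k,D,N_0,\alpha,\theta}(1)\,[f]_{G,N}$.*

The next claim follows the corresponding $L^1$ argument in [LM22].

**Claim 5.4.** *There is $c_0>0$, depending only on $k$ and $D$, such that if $|\mu_j|+\|\Sigma_j\|_F\le c_0$ for all $j$, then $\|f\|_G\le C[f]_{G,2\kappa}$.*

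*Proof.* For small $c_0$, the norm $\|f\|_G$ is finite and $|R_{j,l}|\le Cc_0$. In the recurrence, write $r=\kappa-j+l$, so that $\max\{1,2l\}\le r\le2\kappa$. After we take norms and divide by $\sqrt{a!}$, the $(j,l)$ term is at most $Cc_0\,a^{l-r/2}\beta_{a-r}\le Cc_0\beta_{a-r}$. So if $c_0$ is small enough, then $\beta_a\le\frac12\max_{1\le r\le2\kappa}\beta_{a-r}$ for all $a\ge2\kappa$. Thus the $\beta_a$ decay geometrically, and the claim follows. ∎

We call $\int\min\{G_i,G_j\}$ the *overlap* of $G_i$ and $G_j$.

**Claim 5.5.** *There is $N=N(k,D)$ with the following property. Suppose that $S$ is connected by pairs with overlap at least $\tau$. Then there is a polynomial $p$ of degree at most $N$ with*
$$\int pf_S\ge\|f_S\|_{\nu_S}/C_\tau\qquad\text{and}\qquad\int p^4\nu_S\le C_\tau,$$
*where $C_\tau$ depends only on $k,D,\tau$.*

*Proof.* In this proof, constants may depend on $\tau$. If $\Gamma$ has eigenvalues $\lambda_i$, then the overlap of $\mathcal N(0,I)$ and $\mathcal N(\mu,\Gamma)$ is at most their Hellinger affinity, which equals
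$$e^{-\mu^\top(I+\Gamma)^{-1}\mu/4}\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2}.$$
So overlap at least $\tau$ forces $C^{-1}\le\lambda_i\le C$, $\|\Gamma-I\|_F\le C$ and $|\mu|\le C$. Change coordinates so that one member of $S$ is $G=\mathcal N(0,I)$. Following paths in $S$, we see that all of its members satisfy the bounds in Lemma 5.3(b) for some constant $\alpha$.

Next, the $L^2(G_j)$ norms for $j\in S$ are equivalent on polynomials of bounded degree. To see this, use anticoncentration to choose $t$ so that $|p|\le t\|p\|_{L^2(G_i)}$ has probability at most $\tau/2$ under $G_i$. If $G_j$ has overlap at least $\tau$ with $G_i$, the complementary event has probability at least $\tau/2$ under $G_j$. Hence $\|p\|_{L^2(G_j)}\ge t\sqrt{\tau/2}\,\|p\|_{L^2(G_i)}$.

Now join $i,j\in S$ when $|\mu_i-\mu_j|+\|\Sigma_i-\Sigma_j\|_F<c_0/(k\alpha)$. Let $S'$ be a connected component of this graph and let $i\in S'$. In the coordinates in which $G_i$ is standard, Claim 5.4 applies to $f_{S'}$. Using the equivalence of norms and then Lemma 5.3(b), we get
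$$\|f_{S'}\|_{\nu_S}\le\|f_{S'}\|_{G_i}\le C[f_{S'}]_{G_i,2\kappa}\le C[f_{S'}]_{G,2\kappa}\le C[f_S]_{G,N}.$$
Sum over $S'$, and let $p$ be the polynomial that attains $[f_S]_{G,N}$. The fourth moment bound follows from the equivalence of norms and hypercontractivity. ∎

### 5.2 Reducing to Overlapping Components

*Proof of Theorem 5.1.* Let $\tau_0=1/2$. Given $\tau_r$, write $C_r=C_{\tau_r}$ and choose $\tau_{r+1}<\tau_r$ so that $2k(C_rk^2\tau_{r+1})^{1/4}\le1/(2C_r)$. For some $r<k^2$, no pair has overlap in $[\tau_{r+1},\tau_r)$. Partition $[k]$ into the connected components of the graph of pairs with overlap at least $\tau_r$. For distinct parts $S,S'$ we then have $\int\nu_S\nu_{S'}/\nu\le k^2\tau_{r+1}$.

Let $S$ be the part that maximizes $\|f_S\|_{\nu_S}$, and call the maximum $b$. Then $\|f\|_\nu\le kb$. Take $p$ from Claim 5.5. We can write $p\nu_S/\nu=\langle u,\Phi\rangle$, where $|u|^2=\int p^2\nu_S\le\sqrt{kC_r}$. Moreover,
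$$\langle u,\Lambda f\rangle-\int pf_S=\sum_{S'\ne S}\Big(\int\frac{pf_{S'}\nu_S}\nu-\int\frac{pf_S\nu_{S'}}\nu\Big).$$
By two applications of Cauchy–Schwarz, each integral on the right has absolute value at most
$$b\Big(\int p^2\,\frac{\nu_S\nu_{S'}}\nu\Big)^{1/2}\le b\,(C_rk^2\tau_{r+1})^{1/4}.$$
Hence $\langle u,\Lambda f\rangle\ge b/(2C_r)$. Since $r<k^2$, all of the constants depend only on $k$ and $D$. ∎

## 6 Learning from Rough Estimates

In this section we show how to learn an HMM when we are given rough estimates of its emissions. Throughout, $L=\min\{T,2k-1\}$ and $\zeta=\epsilon/T$.

**Theorem 6.1.** *Let $k,\gamma,c_1>0$ be constants. Let $P$ be a $\gamma$-positive HMM with transition matrix $A$ and Gaussian emissions $f_1,\dots,f_k$. Suppose we are given an $\epsilon$-corrupted sample from $P_T$ of size at least $\mathrm{poly}(dT/\epsilon)$. Suppose we are also given the following, which may depend on the sample:*

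- *Gaussians $G_1,\dots,G_k$ with $d_{TV}(f_j,G_j)\le\zeta^{c_1}$;*
- *a stochastic matrix $\widehat A$ whose entries are at least $\gamma/2$ and are within $\zeta^2$ of those of $A$.*

*Then in polynomial time, with probability $1-O(\zeta)$, we can compute a $(\gamma/2)$-positive $k$-state HMM $Q$ with*
$$d_{TV}(P_T,Q_T)\le\widetilde O(\epsilon)\qquad\text{and}\qquad d_{TV}(P_1,Q_1)\le\widetilde O(\epsilon)/\sqrt T.$$

### 6.1 Tilted Gaussians

Let $\eta=\zeta^{c_1/3}$ and $D=\lceil6/c_1\rceil$. Let $\mathcal B_j$ be the set of polynomials $h$ of degree at most $D$ with $\int hG_j=1$ and $\|h-1\|_{L^2(G_j)}\le\eta$. For $h\in\mathcal B_j$, let $\bar h$ be $h$ clipped to $[1/2,3/2]$, and let $e_j(h)$ be the density proportional to $\bar hG_j$. We can sample from $e_j(h)$ by rejection.

**Claim 6.2.** *Every $h\in\mathcal B_j$ satisfies $\int\bar hG_j=1\pm C\zeta^2$, $\|e_j(h)-hG_j\|_{G_j}\le C\zeta^2$ and $G_j/4\le e_j(h)\le2G_j$. Moreover, there is $h_j^*\in\mathcal B_j$ with $d_{TV}(f_j,e_j(h_j^*))\le C\zeta^2$.*

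*Proof.* Pointwise, $|h-\bar h|\le|2(h-1)|^D$. By hypercontractivity, $\|h-\bar h\|_{L^2(G_j)}\le C\eta^D\le C\zeta^2$. This gives the first sentence.

For the second, choose coordinates in which $G_j=\mathcal N(0,I)$ and $f_j=\mathcal N(\mu,I+\Sigma)$. By [AAL23, Theorem 1.8], two Gaussians at total variation distance less than $1/600$ have $|\mu|$ and $\|\Sigma\|_F$ at most $200$ times that distance. The generating function of the Hermite moment polynomials of $f_j$ is $\exp(\mu^\top X+X^\top\Sigma X/2)$. When $a=i+2l$ we have $a!\le2^a\,i!\,4^l(l!)^2$, and so for $a\ge1$,
$$\beta_a\le\sum_{i+2l=a}\frac{\sqrt{a!}}{i!\,l!\,2^l}|\mu|^i\|\Sigma\|_F^l\le(800\zeta^{c_1})^{a/2}\le(\eta/2)^a.$$
Let $h_j^*$ be the Hermite expansion of $f_j/G_j$ truncated at degree $D$. Then $h_j^*\in\mathcal B_j$ and $\|f_j-h_j^*G_j\|_{G_j}\le\eta^D\le\zeta^2$. ∎

For $h\in\prod_j\mathcal B_j$, let $Q^h$ be the stationary HMM with transition matrix $\widehat A$ and emissions $e_j(h_j)$. Let $P^*=Q^{h^*}$. The stationary distributions of $A$ and $\widehat A$ are within $C\zeta^2$ of each other. So by coupling step by step,
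$$d_{TV}(P_t,P_t^*)\le Ct\zeta^2\le\epsilon\quad\text{for all }t\le T.\tag{9}$$
It therefore suffices to learn $P^*$.

Let $\Phi$ be the feature map from Theorem 5.1, and let $p\in\mathbb R^{[k]^L}$ be the law of $L$ consecutive states under $\widehat A$. For a tuple of vectors $z=(z_1,\dots,z_k)$, define
$$F(z)=\sum_{s\in[k]^L}p_s\,z_{s_1}\otimes\cdots\otimes z_{s_L}.$$
We write $F(h)$ for its value at $z_j=\Lambda(h_jG_j)$.

**Claim 6.3.** *For all $h,h'\in\prod_j\mathcal B_j$, we have $|\int\Phi^{\otimes L}Q_L^h-F(h)|\le C\zeta^2$ and*
$$d_H(Q_T^h,Q_T^{h'})\le C\sqrt T\,d_H(Q_L^h,Q_L^{h'})\le C\big(\sqrt T\,|F(h)-F(h')|+\epsilon\big).$$

*Proof.* Let $W^h=\sum_sp_s\bigotimes_i(h_{s_i}G_{s_i})$. This lies in $V_D^{\otimes L}$, and $F(h)=\Lambda^{\otimes L}W^h$. By Claim 6.2, $\|W^h-Q_L^h\|_{\nu^{\otimes L}}\le C\zeta^2$. So the first statement follows from Claim 5.2.

Theorem 5.1 bounds the least singular value of $\Lambda$ on the Hilbert space $(V_D,\|\cdot\|_\nu)$. Singular values multiply under tensor products, so $\|W^h-W^{h'}\|_{\nu^{\otimes L}}\le C|F(h)-F(h')|$. Since $Q_L^h\ge(\gamma/8)^L\nu^{\otimes L}$, we also have $d_H(Q_L^h,Q_L^{h'})\le C\|Q_L^h-Q_L^{h'}\|_{\nu^{\otimes L}}$. Together these give the second inequality in the display. The first inequality is Theorem 4.1, and it is trivial when $L=T$. ∎

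### 6.2 Matching the Features

For mixtures, matching the features is a linear problem. Here $F$ has degree $L$ in polynomially many unknowns. We can nevertheless fit it while losing only a constant factor in accuracy.

**Lemma 6.4.** *Suppose we are given $\xi\in(0,1)$ and a tensor $y$ with $|F(h^*)-y|\le\xi$. Then in time $\mathrm{poly}(d/\xi)$ we can find $h\in\prod_j\mathcal B_j$ with $|F(h)-y|\le C\xi$.*

*Proof.* The vectors $z_j=\Lambda(h_jG_j)$ are linear in $h$ and have norm at most $2$. Let $z^*$ correspond to $h^*$. Each of the $L$ flattenings of $F(z^*)$ along a single mode has rank at most $k$. Let $U$ be the sum of the top $k$-dimensional singular subspaces of the corresponding flattenings of $y$. Then $\dim U\le kL$.

Let $\Pi$ be the orthogonal projection onto $U$. By the Eckart–Young theorem, applying $\Pi$ along any one mode moves $y$ by at most $\xi$. Since $F(\Pi z)=\Pi^{\otimes L}F(z)$, it follows that
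$$|F(\Pi z^*)-y|\le(L+1)\xi,\qquad|F(z^*)-F(\Pi z^*)|\le(L+2)\xi.$$

Let $\Gamma(z)$ be the $k\times k$ Gram matrix of $z$. By enumerating over a grid of constant dimension, we may assume that we know $\hat a\in U^k$ and a symmetric matrix $\widehat\Gamma$ that are within $\xi^2$ of $\Pi z^*$ and $\Gamma(z^*)$. Now solve for $h\in\prod_j\mathcal B_j$ subject to
$$|\Pi z-\hat a|\le\xi^2,\qquad\Gamma(z)\preceq\widehat\Gamma+\xi^2I.$$
This program is convex, and $h^*$ is feasible. So in polynomial time we can find $h$ that satisfies both constraints up to an additional $\xi^2$.

The first constraint gives $|F(\Pi z)-F(\Pi z^*)|\le C\xi^2$. For the second, note that $|F(z)|^2=p^\top\Gamma(z)^{\otimes L}p$, and that tensor powers preserve the order on positive semidefinite matrices. Hence $|F(z)|^2\le|F(z^*)|^2+C\xi^2$. By the Pythagorean theorem,
$$|F(z)-F(\Pi z)|^2=|F(z)|^2-|F(\Pi z)|^2\le|F(z^*)-F(\Pi z^*)|^2+C\xi^2\le C\xi^2.$$
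Thus $|F(z)-y|\le C\xi$. We output the best solution found over the whole grid. ∎

### 6.3 Estimating the Features

Let $T'=T-L+1$, so that $T'\ge T/L$. We map each trajectory to
$$Y=\frac1{\sqrt{T'}}\sum_{t=1}^{T'}\Phi(x_t)\otimes\cdots\otimes\Phi(x_{t+L-1})+\omega,$$
where $\omega$ is fresh standard Gaussian noise. Let $y(h)$ and $\Sigma(h)$ be the mean and covariance of $Y$ under $Q^h$. By Claim 6.3, $|y(h)-\sqrt{T'}F(h)|\le\epsilon$.

Since $Q_L^h\le2^L\nu^{\otimes L}$, Claims 3.4 and 5.2 show that under $Q^h$,
$$\|\langle u,Y-y(h)\rangle\|_{L^q}\le q^C\quad\text{for all unit }u\text{ and all }q\ge2.\tag{10}$$
In particular $I\preceq\Sigma(h)\preceq CI$, where the lower bound comes from $\omega$.

**Claim 6.5.** $\|\Sigma(h)-\Sigma(h')\|_{\mathrm{op}}\le C\,d_H(Q_T^h,Q_T^{h'})$.

*Proof.* We have $u^\top\Sigma(h)u=\frac12\mathbb E\langle u,Y_1-Y_2\rangle^2$ for independent copies $Y_1,Y_2$. Apply (1) to the two laws of the pair, and use (10) with $q=4$. ∎

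Write $y^*=y(h^*)$ and $\Sigma^*=\Sigma(h^*)$. The next claim says that our data behave like a corrupted sample from $P^*$, even though $P^*$ depends on the data. It is proved in Appendix A.

**Claim 6.6.** *There is $\tilde\epsilon=\epsilon\log^C(1/\epsilon)$ such that the following holds with probability $1-\zeta$. The observed values of $Y$ are a $4\epsilon$-corruption of a multiset $S$. For every $S'\subseteq S$ with $|S'|\ge(1-12\epsilon)|S|$,*
$$\Big|\frac1{|S'|}\sum_{y\in S'}(y-y^*)\Big|\le\tilde\epsilon,\qquad\Big\|\frac1{|S'|}\sum_{y\in S'}(y-y^*)(y-y^*)^\top-\Sigma^*\Big\|_{\mathrm{op}}\le\tilde\epsilon.$$

### 6.4 Main Proof of Theorem 6.1

We now refine the mean and the covariance in alternation, in the spirit of [DKK+16, LM22].

*Proof of Theorem 6.1.* Suppose we have $h$ with $d_H(Q_T^h,P_T^*)\le\Delta$, where $\tilde\epsilon\le\Delta\le2$. Initially we take $h_j=1$ for all $j$, and $\Delta=2$.

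By simulating $Q^h$, we compute $\widehat\Sigma$ within $\epsilon$ of $\Sigma(h)$ in operator norm, with failure probability $\zeta^2$. Then $I/2\preceq\widehat\Sigma\preceq CI$. By Claim 6.5, $\|\widehat\Sigma-\Sigma^*\|_{\mathrm{op}}\le C\Delta$. So by Claim 6.6, the multiset $\widehat\Sigma^{-1/2}S$ is $(12\epsilon,\sigma)$-stable around $\widehat\Sigma^{-1/2}y^*$, with
$$\sigma=C\big(\tilde\epsilon+\sqrt{\epsilon\Delta}\big).$$
Theorem 3.2 then gives $\hat y$ with $|\hat y-y^*|\le C\sigma$.

Apply Lemma 6.4 to $\hat y/\sqrt{T'}$ with $\xi=C\sigma/\sqrt T$. By Claim 6.3, the resulting $h'$ satisfies
$$\max\big\{d_H(Q_T^{h'},P_T^*),\ \sqrt T\,d_H(Q_L^{h'},P_L^*)\big\}\le C_1\big(\tilde\epsilon+\sqrt{\epsilon\Delta}\big)$$
for a constant $C_1\ge1$. The right side is at most $\Delta/2$ whenever $\Delta\ge16C_1^2\tilde\epsilon$. So after $O(\log1/\epsilon)$ rounds, both quantities on the left are $\widetilde O(\epsilon)$. Combining this with (9) for $t=T$ and $t=1$ completes the proof. ∎

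## 7 Full Algorithm

We can now put everything together. Let $T_i=\min\{T,\lceil1/\epsilon\rceil^{2^i}\}$ and $\zeta_i=\epsilon/T_i$. Let $i^*$ be the first index $i\ge0$ with $T_i=T$.

> **Full Algorithm**
>
> **Input:** an $\epsilon$-corrupted sample of $n$ trajectories from $P_T$.
>
> For $i=0,\dots,i^*$:
>
> 1. If $i=0$, run Theorem 3.1 with $\lambda=\epsilon$ on the first observations of the trajectories. If $i>0$, then for each hypothesis $Q$ from stage $i-1$, run it $i+1$ times with $\lambda=T_{i-1}^{-1/2}$ on fresh samples simulated from $Q_1$.
> 2. Form a $\zeta_i^2$-net of the stochastic matrices with entries at least $\gamma/2$. For each tuple of Gaussians from step 1 and each $\widehat A$ in the net, run Theorem 6.1 on the prefixes of length $T_i$. The outputs are the hypotheses of stage $i$.
>
> **Output:** a hypothesis from stage $i^*$, chosen by a minimum distance test.

Any run that fails or exceeds its time bound is discarded.

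**Theorem 7.1.** *Let $k$ and $\gamma>0$ be constants and let $\epsilon$ be sufficiently small. Let $P$ be a $\gamma$-positive $k$-state HMM with Gaussian emissions in $\mathbb R^d$, whose variances are between $\mathrm{poly}(\epsilon/d)$ and $\mathrm{poly}(d/\epsilon)$. Given an $\epsilon$-corrupted sample of $n\ge\mathrm{poly}_{k,\gamma}(dT/\epsilon)$ trajectories from $P_T$, the Full Algorithm runs in time $\mathrm{poly}(n)$. With probability $0.99$, it outputs a $(\gamma/2)$-positive $k$-state HMM $Q$ with*
$$d_{TV}(P_T,Q_T)\le\epsilon\log^{O_{k,\gamma}(1)}(1/\epsilon).$$

### 7.1 Main Proof of Theorem 7.1

*Proof.* **Building the list.** Take $c_1=g/6$, where $g$ is the constant in Theorem 3.1. Call a hypothesis from stage $i$ *good* if it satisfies the conclusion of Theorem 6.1 at length $T_i$. We show by induction that every stage has a good hypothesis.

At stage $0$, the first observations are an $\epsilon$-corrupted sample from $P_1=\sum_j\pi_jf_j$. So some tuple has accuracy $\epsilon^g$. Since $\zeta_0\ge\epsilon^3$, this is at most $\zeta_0^{c_1}$, and Theorem 6.1 applies.

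Now let $Q$ be good at stage $i-1$. Then $d_{TV}(P_1,Q_1)\le\lambda/2$. By coupling and a Chernoff bound, a large sample from $Q_1$ is a $\lambda$-corrupted sample from $P_1$, except with probability $0.001$. Since $T_{i-1}\ge1/\epsilon$ and $T_i\le T_{i-1}^2$, we have $\zeta_i\ge T_{i-1}^{-3}=\lambda^6$. So except with probability $0.002^{i+1}$, some tuple has accuracy $\lambda^g\le\zeta_i^{c_1}$, and Theorem 6.1 applies again. The failure probabilities of all of the stages sum to less than $0.005$.

Stage $i$ multiplies the number of hypotheses by $\mathrm{poly}(1/\zeta_i)$. For $i\ge1$ we have $1/\zeta_i\le T_i^2$, and $\prod_iT_i\le T^3$. So the final list has size $\mathrm{poly}(T/\epsilon)$.

**Hypothesis testing.** We use the minimum distance estimate [Yat85]. For each pair $Q,Q'$ in the final list, consider the set $\{Q_T>Q_T'\}$. We evaluate the densities by the forward algorithm, omitting the normalizing constants of the emissions. By Claim 6.2, this changes them by a factor of $1\pm O(\epsilon)$. So the set still witnesses $d_{TV}(Q_T,Q_T')$ up to $O(\epsilon)$.

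By Lemma 3.3, with high probability every set of this form has empirical frequency within $2\epsilon$ of its probability under $P_T$, even after the corruptions. We estimate the probabilities of these sets under each hypothesis to within $\epsilon$ by simulation. We output the hypothesis whose largest discrepancy from the empirical frequencies is smallest. A good hypothesis has discrepancy $\widetilde O(\epsilon)$, and hence so does the output. The two are therefore within $\widetilde O(\epsilon)$ of each other in total variation distance. ∎

### 7.2 Learning from a Single Trajectory

**Corollary 7.2.** *Let $P$ be as in Theorem 7.1. Suppose we are given one trajectory of length $\mathrm{poly}_{k,\gamma}(d/\epsilon)$, in which an adversary has changed an $\epsilon$-fraction of the observations. Then in polynomial time, with probability $0.9$, we can compute a $k$-state HMM $Q$ with $\bar d(P_T,Q_T)\le\widetilde O(\epsilon)$ for every $T$.*

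*Proof.* Let $L=2k-1$, $n=\mathrm{poly}(d/\epsilon)$ and $J=L+\lceil C\log n\rceil$. Let the trajectory have length $(n+1)J$. Extract $n$ windows of length $L$ whose starting points are $J$ apart, with the first starting point uniform in $[J]$.

The clean windows can be coupled with independent samples from $P_L$, except with probability $n(1-\gamma)^{J-L}\le0.01$. Each position is covered by a window with probability at most $L/J$. So by Markov's inequality, with probability $0.99$ at most $200L\epsilon n$ windows contain a corruption. Now apply Theorem 7.1 at length $L$, followed by Theorem 4.1(b). ∎

## 8 Rare States Make the Problem Hard

A statistical query (SQ) algorithm with tolerance $\tau$ accesses a distribution by asking for the expectations of functions with values in $[-1,1]$. Each answer is accurate to within $\tau$.

**Theorem 8.1.** *There are universal constants $c,T_0>0$ such that the following holds for $T_0\le T\le d$. Consider $T^{-2/3}$-positive two-state HMMs whose emissions are Gaussians in $\mathbb R^d$ with identity covariance. Suppose that an SQ algorithm with tolerance $d^{-c\log T}$, given any distribution within total variation distance $T^{-1/10}$ of such a $P_T$, outputs a distribution within $1/3$ of $P_T$ with probability $0.9$. Then it makes at least $2^{c\sqrt d}$ queries.*

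Theorem 1.3 follows by taking $T=\min\{d,\lfloor\gamma^{-3/2}\rfloor\}$. The obstacle is computational, since by Lemma 3.3 the minimum distance estimate over all such models has error $O(\epsilon)$ with polynomially many samples. The proof uses the hidden direction construction of [DKS17], applied to a sparse mixture near the detection boundary studied in [DJ04].

*Proof.* Let $w=T^{-2/3}$ and $\epsilon=T^{-1/10}$, and define $a>0$ by $e^{a^2}=T^{1/3}\log T$. For a unit vector $v$, let $P^v$ have emissions $\mathcal N(0,I)$ and $\mathcal N(av,I)$, with both rows of its transition matrix equal to $(1-w,w)$. Let $P^0$ be the same model with both emissions equal to $\mathcal N(0,I)$. The likelihood ratio of $P_T^v$ to $P_T^0$ is $\mathcal L(v\cdot x_1,\dots,v\cdot x_T)$, where
$$\mathcal L(z)=\prod_{t=1}^T\big(1+w(\ell(z_t)-1)\big),\qquad\ell(z)=e^{az-a^2/2}.$$
Below, all expectations and norms are under standard Gaussians.

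**The models are far apart.** For $z\le2a$ we have $w\ell(z)\le we^{3a^2/2}\le1$. Also $\mathbb E[\ell^2\mathbf 1_{z\le2a}]=e^{a^2}/2$. Hence
$$d_H^2(P_1^v,P_1^0)\ge\frac{w^2}6\,\mathbb E\big[(\ell-1)^2\mathbf 1_{z\le2a}\big]=\Omega\Big(\frac{\log T}T\Big).$$
The observations are independent, so $d_{TV}(P_T^v,P_T^0)>2/3$ for large $T$.

**Corruptions can hide the low-degree moments.** We have $\mathbb E\mathcal L^2\le\exp(Tw^2e^{a^2})=T$. Let $m=\lfloor(\log T)/500\rfloor$. Then $\sum_{r\le m}a^{2r}/r!\le100^me^{a^2/100}\le T^{0.02}$. So the projection of $\mathcal L-1$ onto polynomials of degree at most $m$ has squared norm at most
$$(1+w^2T^{0.02})^T-1\le T^{-0.3}.$$
By hypercontractivity and Hölder's inequality, every such polynomial has $\|p\|_{L^2}\le3^m\|p\|_{L^1}$. Therefore $|\mathbb E[p(\mathcal L-1)]|\le\epsilon\|p\|_{L^1}$.

By the Hahn–Banach theorem, there is a function $\psi$ with $|\psi|\le\epsilon$ such that $\mathcal L-1-\psi$ is orthogonal to all polynomials of degree at most $m$. Let
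$$\mathcal L'=(1-\epsilon)\mathcal L+\big(\epsilon-(1-\epsilon)\psi\big).$$
The second term is nonnegative and has mean $\epsilon$. So $\mathcal L_v'=\mathcal L'(v\cdot x_1,\dots,v\cdot x_T)$ is the likelihood ratio of a distribution $D_v$ that is within $\epsilon$ of $P_T^v$. The function $\mathcal L'-1=(1-\epsilon)(\mathcal L-1-\psi)$ has no Hermite components of degree at most $m$, and its squared norm is at most $4T$. It follows that
$$|\mathbb E[(\mathcal L_u'-1)(\mathcal L_v'-1)]|\le4T\,|u\cdot v|^{m+1}.$$

**Counting queries.** Choose $2^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value, and let $\tau=d^{-(m+1)/10}$. Fix a query. Let $S$ be the set of $v$ for which its expectation under $D_v$ exceeds its expectation under $P_T^0$ by more than $\tau$. By Cauchy–Schwarz,
$$|S|^2\tau^2\le\Big\|\sum_{v\in S}(\mathcal L_v'-1)\Big\|_{L^2}^2\le4T|S|+4T|S|^2d^{-(m+1)/4}.$$
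For large $d$ we have $d^{(m+1)/20}\ge8T$, so $|S|\le8T/\tau^2=2^{O(\log^2d)}$. The same bound holds for the other sign.

Now answer every query according to $P_T^0$. If there are fewer than $2^{c\sqrt d}$ queries, these answers are also valid for $D_v$ for $99\%$ of the vectors $v$. No output is within $1/3$ of both $P_T^0$ and $P_T^v$, so the algorithm cannot succeed with probability $0.9$ in all cases. ∎

We leave two questions open. The first is whether Theorem 7.1 extends to sparse or slowly mixing chains in which every state is frequent. The second is whether the emissions of the output can be made exactly Gaussian.

## Appendix A: Omitted Proofs from Sections 3 and 6

*Proof of Claim 3.4.* Let $\psi_t$ be the $t$th summand. Let $\mathcal F_s$ be generated by the states and observations up to time $s$, and let it be trivial for $s\le0$. Then $\psi_t-\mathbb E\psi_t=\sum_{r\ge0}D_{t,r}$, where
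$$D_{t,r}=\mathbb E[\psi_t\mid\mathcal F_{t+L-1-r}]-\mathbb E[\psi_t\mid\mathcal F_{t+L-2-r}].$$
We always have $\|D_{t,r}\|_{L^q}\le2\|\psi\|_{L^q}$. For $s<t$, the law of state $t$ given $\mathcal F_s$ is within $(1-\gamma)^{t-s}$ of $\pi$ in total variation distance. Since the entries of $\pi$ are at least $\gamma$,
$$|\mathbb E[\psi_t\mid\mathcal F_s]-\mathbb E\psi_t|\le2(1-\gamma)^{t-s}\|\psi\|_{L^1}/\gamma.$$
Thus $\|D_{t,r}\|_{L^q}\le C(1-\gamma/2)^r\|\psi\|_{L^q}$. For fixed $r$, the $D_{t,r}$ are martingale differences. Burkholder's inequality gives $\|\sum_tD_{t,r}\|_{L^q}\le q\,(\sum_t\|D_{t,r}\|_{L^q}^2)^{1/2}$, and we finish by summing over $r$. ∎

*Proof of Claim 6.6.* By (10) and Chebyshev's inequality, there is $B=\mathrm{poly}(d/\epsilon)$, with $B\ge1$, such that $|Y-y^*|\le B$ with probability at least $1-\epsilon$ under $P^*$.

To each clean trajectory $x$, attach its noise $\omega$ and an independent uniform variable $U\in[0,1]$. Say that the triple is *retained* if $U\,P_T(x)\le P_T^*(x)$ and $|Y-y^*|\le B$. The law of $(x,\omega)$, restricted to this event, is dominated by its law under $P^*$. By (9), it has mass at least $1-2\epsilon$. Let $Y'=Y$ for retained triples and $Y'=y^*$ otherwise. Let $S$ consist of the $n$ values of $Y'$.

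For a unit vector $u$, let $Z=\langle u,Y'-y^*\rangle$. Consider the event of being retained and the events $\{Z>a\}$. We treat $u$, $a$, $y^*$ and all of the numbers describing $\Phi$ and $P^*$ as free parameters. Membership in these events can be decided with $\mathrm{poly}(dT)$ operations. So by Lemma 3.3, with probability $1-\zeta$, all of them have empirical frequency within $\epsilon/B^2$ of their probability. This holds simultaneously for all values of the parameters, and in particular for values that depend on the sample.

It follows that at most $3\epsilon n$ triples are not retained, so the observed data are a $4\epsilon$-corruption of $S$. Also, since $|Z|\le B$, integrating tail probabilities shows that the empirical averages of $Z$, $Z^2$ and $(|Z|^j-a^j)_+$ are within $O(\epsilon)$ of their expectations, for $j=1,2$ and all $a\ge0$.

Let $Z^*$ have the law of $\langle u,Y-y^*\rangle$ under $P^*$. Apply (10) with $q=\Theta(\log1/\epsilon)$. By Markov's inequality, there is $a_0=\log^C(1/\epsilon)$ with $\Pr[|Z^*|>a_0]\le\epsilon$. By Hölder's inequality, any event of probability at most $2\epsilon$ contributes $\widetilde O(\epsilon)$ to $\mathbb E|Z^*|^j$. By domination, the three quantities
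$$|\mathbb EZ|,\qquad|\mathbb EZ^2-u^\top\Sigma^*u|,\qquad\mathbb E(|Z|^j-a_0^j)_+$$
are therefore $\widetilde O(\epsilon)$, and so are their empirical versions.

Finally, $|Z|^j\le a_0^j+(|Z|^j-a_0^j)_+$. So any $12\epsilon n$ points contribute at most $12\epsilon a_0^j+\widetilde O(\epsilon)=\widetilde O(\epsilon)$ to the empirical average of $|Z|^j$. Removing them and renormalizing changes the averages of $Z$ and $Z^2$ by $\widetilde O(\epsilon)$. Since $u$ was arbitrary, the claim follows. ∎
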